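\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Limits of Geometric Regularization\\ for a Single Jordan Block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geometric regularization recovers a Jordan structure from inexact data by
projecting the data onto the manifold of matrices with that structure.
We ask how accurate the data must be in the worst case, in the Frobenius norm,
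for complex matrices of order $n\ge4$ with a single Jordan block.
Let the nilpotent part have norm at most one and smallest nonzero singular
value $d$. The projection is well defined within distance
$c_n d^{\,n-2\sqrt n+8}$, and there are matrices with arbitrarily small $d$
at which it fails within distance $C_n d^{\,n-2\sqrt n}$.
If the projection may be replaced by any continuous retraction, the optimal
exponent is exactly $n/2$. Holomorphic retractions attain this exponent, and a
topological obstruction prevents any improvement.
\end{abstract}

\section{Introduction}

A multiple eigenvalue splits under almost every perturbation, so the Jordan
Canonical Form of a measured matrix says little about that of the true one.
Building on an insight of Kahan \cite{Kahan}, Zeng \cite{Zeng} gives a
geometric remedy for this and other ill-posed problems. The data with a given
solution structure form a complex manifold. A first stage identifies the
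manifold, and a second stage moves the data back to it by least squares.
The method rests on the Tubular Neighborhood Theorem \cite[Theorem 3]{Zeng},
by which all sufficiently accurate data have a unique nearest point on the
manifold.

How accurate is sufficient, and could a different second stage tolerate larger
errors? The theorem gives no radius. For the manifold of singular matrices of
rank $r$, the Eckart--Young theorem shows that the radius is proportional to
the $r$-th singular value. One might hope for a similar answer for Jordan
structures.

We answer both questions for the Jordan structure modeled in
\cite[\S4.4]{Zeng}, the bundle $\Pi$ of $n\times n$ matrices with a single
Jordan block. Let $n\ge4$, and let $A\in\Pi$ be nilpotent with norm at most one
and smallest nonzero singular value $d$. With constants depending on $n$, the
worst-case radius about $A$ is
\[
\begin{array}{ll}
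d^{\,n/2} & \mbox{for the best continuous retraction to $\Pi$},\\[1mm]
d^{\,n-2\sqrt n+O(1)} & \mbox{for the nearest point projection},
\end{array}
\]
where the $O(1)$ term lies between $0$ and $8$. The first line limits every
continuous regularization that is exact on exact data, whatever model it uses.
The second shows that, for large $n$, the projection can require nearly twice
as many correct digits.

In our examples $d$ is also comparable to the distance to the boundary of
$\Pi$. Measured by that distance, the optimal exponent for the projection lies
between $n-2\sqrt n$ and $n-1$. For large $n$ we also exhibit a matrix at which
the first stage tolerates errors of order $1/n$, while no continuous second
stage that is exact on $\Pi$ tolerates all errors up to $3\cdot2^{-n/2}$.

The radius for the projection is a local reach in the sense of Federer
\cite{Federer}. B\"urgisser, Cucker and Lairez \cite[Theorem 3.3]{BCL} bound
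the local reach of a zero set from below through Smale's $\gamma$-number, and
La Valle and Tonelli-Cueto \cite[Theorem 5.5]{LT} improve the constant.
Breiding and Vannieuwenhoven \cite{BV} express the condition of the projection
through curvature. These general results leave $\gamma$ and the curvature of a
given manifold to be estimated, which is our main task. For Jordan structures,
Zeng and Li \cite{ZengLi} develop the two-stage algorithm, Edelman and Ma
\cite{EM} explain failures of the staircase algorithm by small angles between
subspaces, and Bovdi, Salim and Sergeichuk \cite{BSS} estimate a neighborhood
on which Arnold's miniversal form is valid. The closest antecedent of our
examples is the theorem of Brieskorn and Slodowy \cite{Brieskorn,Slodowy} that
the nilpotent cone has the transversal singularity $xy=w^n$ at a matrix with
blocks of orders $n-1$ and $1$. That surface yields tubes of radius $d^{n/2}$.
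We know of no earlier thinner example, and of no matching bound for either
exponent.

\section{Preliminaries}

The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and
singular values are listed as $\sg_1\ge\sg_2\ge\cdots$. Distances and open
balls refer to the Frobenius norm. The nilpotent Jordan block of order $k$ is
$J_k$, the coordinate vectors are $e_j$, and $\Lambda^k$ is the $k$-th exterior
power. We write $z-A$ for $zI-A$. The constants in $\lesssim$, $\asymp$ and
$O(\cdot)$ depend only on $n$ from now on.

Let $n\ge3$, and let $\cN$ be the set of nilpotent matrices of rank $n-1$ in
$\CC^{n\times n}$, so that $\Pi=\CC I+\cN$. The identity is orthogonal to
$\cN$. Hence the nearest points to a matrix $M$ in $\Pi$ are its nearest points
in $\cN$ shifted by $(\tr M/n)I$, and it suffices to work at points of $\cN$.

\begin{definition}[Tubular and retraction radii]
Let $A\in\cN$. The {\em tubular radius} $\tau(A)$ is the supremum of the radii
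of balls about $A$ in which every matrix has exactly one nearest point in
$\Pi$. The {\em retraction radius} $\rho(A)$ is the supremum of the radii of
balls $U$ about $A$ that admit a {\em retraction}, meaning a continuous map
$U\to\Pi$ that fixes every point of $U\cap\Pi$.
\end{definition}

No tubular neighborhood in the sense of \cite{Zeng} contains a ball about $A$
of radius greater than $\tau(A)$. In the ball of radius $\tau(A)$, nearest
points are unique even in the closure of $\Pi$. Otherwise a small step toward
a nearest boundary point would give a matrix with no nearest point in $\Pi$.
The projection is therefore continuous on this ball, and $\tau(A)\le\rho(A)$.

We compare these radii with the {\em gap} $d(A)=\sg_{n-1}(A)$ and with the
distance $D(A)$ from $A$ to $\overline\Pi\setminus\Pi$. The latter is the
distance to the nilpotent matrices of rank at most $n-2$, so $d(A)\le D(A)$.
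All four quantities scale linearly with $A$.

For $A\in\cN$ put
\[
F(z)=\adj(z-A)=\sum_{k=0}^{n-1}z^{n-1-k}A^k,\qquad R(z)=(z-A)^{-1}=z^{-n}F(z).
\]
With $h_k(z,X)=\tr\Lambda^k(R(z)X)$ we have
\begin{equation}\label{expand}
\det(z-A-X)=z^n+\sum_{k=1}^n(-1)^kz^nh_k(z,X).
\end{equation}
Each $z^nh_k$ is a polynomial of degree less than $n$ in $z$, homogeneous of
degree $k$ in $X$. The characteristic polynomial is a submersion exactly at the
nonderogatory matrices. Thus the tangent space of $\cN$ at $A$ is the kernel of
$L:X\mapsto\tr(FX)$, and the normal space consists of the matrices $q(A)^\h$
with $q$ a polynomial.

The first lemma is the usual bound on the reach by the radius of curvature.

\begin{lemma}\label{l:curv}
Let $A\in\cN$, and suppose that $\det(z-A-sX)=z^n+s^2k(z)$ for all $s\in\CC$.
For every linear functional $\ell$ on polynomials, applied entrywise to $F$,
\[
2\,|\ell(k)|\,\tau(A)\le\|\ell(F)\|\,\|X\|^2 .
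\]
\end{lemma}

\begin{proof}
The matrix $X$ is tangent, so $\cN$ contains a curve
$A(s)=A+sX+s^2Y+\cdots$. By (\ref{expand}), $\tr(FY)=k$. Hence
$\tr(QY)=\ell(k)$ for $Q=\ell(F)$, which is a polynomial in $A$.
By \cite[Theorem 4.8(12)]{Federer}, $A$ is the nearest nilpotent matrix to
$A+r\nu$ whenever $\nu$ is a unit normal and $0<r<\tau(A)$. Thus
$2r\,\mathrm{Re}\langle A(s)-A,\nu\rangle\le\|A(s)-A\|^2$.
We may assume $Q\ne O$. Take for $\nu$ a suitable unimodular multiple of
$Q^\h/\|Q\|$, divide by $s^2$, and let the real parameter $s$ tend to zero.
\end{proof}

The second lemma is the $\gamma$-bound of \cite{BCL,LT} written in terms of
residues. We include the short proof. Define
\[
\mu_k=\max\big\{\,|\Res_{z=0}\,q(z)h_k(z,X)|\;:\;
q\in\CC[z],\ \|q(A)\|\le1,\ \|X\|\le1\,\big\}.
\]

\begin{lemma}\label{l:gamma}
If $A\in\cN$ and $\mu_k\le\gamma^{k-1}$ for $2\le k\le n$, where $\gamma>0$,
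then $\tau(A)\gtrsim1/\gamma$.
\end{lemma}

\begin{proof}
Let $L^\dagger$ be the right inverse of $L$ with values in the normal space.
For $\deg g<n$ we have $\tr(q(A)L^\dagger g)=\Res_{z=0}\,qgz^{-n}$.
Therefore $\|L^\dagger(z^nh_k)\|\le\mu_k\|X\|^k$. Write
\[
\Phi(X)=L^\dagger\big(z^n-\det(z-A-X)\big)=L^\dagger LX+\Psi(X),
\]
where $L^\dagger L$ is the orthogonal projection onto the normal space.
Cauchy's estimates give constants $c,C>0$ such that $\|\Psi'\|\le1/2$ and
$\|\Psi''\|\le C\gamma$ for $\|X\|\le c/\gamma$. On this ball $\Phi'$ has a
right inverse of norm at most $2$, so $\Phi(X)=O$ exactly when $A+X\in\cN$.
If $X$ and $X'$ are two such zeros, Taylor's formula puts $X'-X$ within
$C\gamma\|X'-X\|^2$ of the tangent space at $A+X$.

Let $\|M-A\|<r$, where $2r\gamma<\min\{c,1/C\}$. The nilpotent matrices nearest
to $M$ are within $c/\gamma$ of $A$. If $A+X$ and $A+X'$ are two of them, then
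\[
\|X'-X\|^2=2\,\mathrm{Re}\langle M-A-X,\,X'-X\rangle\le2rC\gamma\|X'-X\|^2,
\]
which forces $X=X'$.
\end{proof}

\section{A family of nilpotent matrices}\label{s:family}

Fix $1\le m\le n-2$ and put $N=n-m$. For $0<\eps\le1/2$ define $t>0$ and a new
variable $w$ by
\begin{equation}\label{param}
\eps^{m+1}t^m=\eps^n,\qquad z=\eps(1+w).
\end{equation}
Note that $t\to0$ as $\eps\to0$. Let $G=J_m+tJ_m^\tp$, and define scaled
Chebyshev polynomials by $u_0=1$, $u_1=w$ and $u_{k+1}=wu_k-tu_{k-1}$.
Then $\det(w-G)=u_m$, and $H=\adj(w-G)$ has the entries
\begin{equation}\label{H}
H_{ij}=u_{i-1}u_{m-j}\quad(i\le j),\qquad
H_{ij}=t^{i-j}u_{j-1}u_{m-i}\quad(i\ge j).
\end{equation}
Put
\[
B=\eps(I+G),\qquad y=\eps\sqrt t\,e_1,\qquad
x^\tp=-\eps\sqrt t\,e_m^\tp(I+G)^n .
\]
Let $\chi(z)=\det(z-B)=\eps^mu_m(w)$, and let $p(z)$ be the quotient in the
division of $z^n$ by $\chi$. It is monic of degree $N$, and its coefficient
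$p_k$ of $z^k$ is $O(\eps^{N-k})$. With the companion matrix
$C=J_N-e_N[p_0,\ldots,p_{N-1}]$, define
\[
A_{m,\eps}=\begin{bmatrix}C&e_Nx^\tp\\ ye_1^\tp&B\end{bmatrix}.
\]

\begin{lemma}\label{l:family}
The matrix $A=A_{m,\eps}$ is nilpotent. For small $\eps$ it belongs to $\cN$
and satisfies $\|A\|_2\asymp1$ and $d(A)\asymp D(A)\asymp\eps$.
\end{lemma}

\begin{proof}
Taking a Schur complement gives
\begin{equation}\label{det}
\det(z-A)=p\chi-f,\qquad f=x^\tp\adj(z-B)\,y .
\end{equation}
Since $GH\equiv wH$ modulo $u_m$ and $H_{m1}=t^{m-1}$,
\begin{equation}\label{f}
f\equiv-\eps^{m+1}t^m(1+w)^n=-z^n\pmod\chi .
\end{equation}
As $\deg f<m$, it follows that $p\chi-f=z^n$.

The first $N-1$ rows of $C$ are orthonormal. So $C$ has $N-1$ singular values
that are at least $1$, and the last is at most $|p_0|=O(\eps^2)$. The singular
values of $B$ are $\asymp\eps$, while $x$ and $y$ are $o(\eps)$. Hence
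$d(A)\asymp\eps$. Finally, $A$ is within $O(\eps)$ of the boundary point
$J_N\oplus O$.
\end{proof}

\section{Continuous regularization}

The case $m=1$ lies on the Brieskorn--Slodowy surface. It is classical that the
fundamental group of $\cN$ is cyclic of order $n$ (see \cite{CM}). Part (i)
below comes from a very short loop representing a generator. Part (ii) uses
the Oka principle, as is done for holomorphic similarity in \cite{Leiterer}.

\begin{theorem}[Retraction Radius Theorem]\label{t:retract}
Let $n\ge3$.
\begin{itemize}
\item[\em (i)] For $0<\eps\le1/2$, the matrix $A=A_{1,\eps}$ belongs to $\cN$
and satisfies
\[
\|A\|_2\le2,\qquad |d(A)-\eps|\le\eps^{n/2},\qquad
\rho(A)\le2\sqrt2\,\eps^{n/2}.
\]
\item[\em (ii)] For every $A\in\cN$ with $\|A\|_2\le1$, the ball of radius
$(d(A)/3)^{n/2}$ about $A$ admits a holomorphic retraction to $\Pi$.
\end{itemize}
\end{theorem}

\begin{proof}
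(i) Here $B=\eps$, $y=-x=\eps^{n/2}$ and $p=(z^n-\eps^n)/(z-\eps)$.
We have $\|C\|_2^2\le4/3$ and $\sg_{n-1}(C\oplus B)=\eps$, which give the first
two inequalities and $d(A)>0$.

Let $P_\theta=\diag(1,\ldots,1,e^{\mathrm i\theta})$ for $0\le\theta\le2\pi$.
The loop $P_\theta AP_\theta^{-1}$ stays within $2\sqrt2\,\eps^{n/2}$ of $A$.
A retraction from a larger ball would make it contractible in
$\Pi\cong\CC\times\cN$. The map $P\mapsto PAP^{-1}$ is a fiber bundle
$GL_n(\CC)\to\cN$ whose fiber is the group of invertible matrices $q(A)$.
So $P_\theta$ would be homotopic to a loop in this group. Since
$\det q(A)=q(0)^n$, the winding number of $\det P_\theta$ would be a multiple
of $n$. But it equals $1$.

(ii) Put $d=d(A)$ and $\delta=(d/3)^{n/2}$. If $|z|\le d/2$, then
$\sg_{n-1}(z-A)\ge d/2\ge\delta$. If $|z|\ge d/2$, then $\det(z-A)=z^n$ gives
\[
\sg_{n-1}(z-A)^2\ge|z|^n/(1+|z|)^{n-2}\ge\delta^2 .
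\]
Let $U$ be the ball of radius $\delta$ about $A$. On the Stein space
\[
Z=\{(M,z)\in U\times\CC:\ \det(z-M)=0\}
\]
the matrix $z-M$ has constant rank $n-1$, so its cokernel is a holomorphic line
bundle $\mathcal L$.

On the open set $W=\{z:\sg_n(z-A)<\delta\}$ the smallest singular value of
$z-A$ is simple. Every complex line bundle over an open subset of $\CC$ is
trivial, so there is a continuous choice $u(z)$ of a corresponding unit left
singular vector. Let $(M,z)\in Z$, and let $\eta$ be a unit vector with
$\eta^\h(z-M)=0$. Then $\|\eta^\h(z-A)\|<\delta$, which implies $z\in W$ and
$\eta^\h u(z)\ne0$. Thus $u$ defines a continuous section of $\mathcal L$
without zeros.

We now use two classical facts \cite{GR}. A topologically trivial holomorphic
line bundle on a Stein space is holomorphically trivial, and a surjection of
coherent sheaves on a Stein space is surjective on global sections. They give a
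holomorphic map $\tilde v:U\times\CC\to\CC^n$ whose image in $\mathcal L$ has no
zeros. Integrating over a large circle, set
\[
v(M)=\frac1{2\pi\mathrm i}\oint(z-M)^{-1}\tilde v(M,z)\,dz .
\]
If $\eta^\h M=\lambda\eta^\h$ with $\eta\ne0$, then
$\eta^\h v(M)=\eta^\h\tilde v(M,\lambda)\ne0$. So $v=v(M)$ is a cyclic vector,
and $K(M)=[M^{n-1}v,\ldots,Mv,v]$ is invertible. For nilpotent $M$ we have
$MK(M)=K(M)J_n$. The required map is
\[
M\longmapsto\lambda I+K(M-\lambda I)\,J_n\,K(M-\lambda I)^{-1},
\qquad\lambda=\tr M/n,
\]
which is defined because $M-\lambda I\in U$.
\end{proof}

\section{Thin tubular neighborhoods}

For larger $m$, the manifold bends at $A_{m,\eps}$ on a scale much smaller than
$\eps^{n/2}$.

\begin{theorem}[Thin Tube Theorem]\label{t:thin}
Let $n\ge4$ and $2\le m\le n-2$. For small $\eps$,
\[
\tau(A_{m,\eps})\lesssim\eps^{\,n+1-m-(n-1)/m}.
\]
For $m=\lceil\sqrt n\,\rceil$ the exponent is greater than $n-2\sqrt n$.
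\end{theorem}

\begin{proof}
We apply Lemma~\ref{l:curv} to $A=A_{m,\eps}$. The recurrence for $u_k$ gives
\begin{equation}\label{uk}
u_k(G)e_1=t^ke_{k+1},\qquad u_k(G)e_m=e_{m-k}\qquad(0\le k<m).
\end{equation}
Put $S=u_{m-1}(G)$. Then $Se_j=u_{m-j}(G)Se_m=t^{m-j}e_{m+1-j}$. In particular
$S^2=t^{m-1}I$, $Se_1=t^{m-1}e_m$ and $e_m^\tp S=t^{m-1}e_1^\tp$. Let
\[
X=\begin{bmatrix}O&e_Nx^\tp S\\-Sye_1^\tp&O\end{bmatrix},
\qquad\mbox{so that}\qquad\|X\|^2\lesssim\eps^2t^{2m-1}.
\]
Since $S$ commutes with $B$, formula (\ref{det}) gives
\[
\det(z-A-sX)=z^n+s^2t^{m-1}f(z).
\]
For a polynomial $g(z)$ let $\ell(g)=e_1^\tp g(B)e_1$. This functional vanishes
on multiples of $\chi$. As $G$ has nonnegative entries, (\ref{f}) yields
$|\ell(f)|=e_1^\tp B^ne_1\ge\eps^n$. We claim that
\begin{equation}\label{claim}
\|\ell(F)\|\lesssim\eps^mt^{m-1}.
\end{equation}
Granting this, Lemma~\ref{l:curv} and (\ref{param}) give the assertion:
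\[
\tau(A)\lesssim\frac{\eps^mt^{m-1}\cdot\eps^2t^{2m-1}}{t^{m-1}\cdot\eps^{m+1}t^m}
=\eps\,t^{m-1}=\eps^{\,n+1-m-(n-1)/m}.
\]

To prove (\ref{claim}), call a polynomial in $w$ {\em bounded} if its degree and
coefficients are $O(1)$ as $\eps\to0$. Let $\cI$ be the class of polynomials
congruent modulo $u_m$ to a sum
\[
\sum_{k=0}^{m-1}\theta_k\,t^{m-1-k}u_k\qquad\mbox{with bounded }\theta_k .
\]
It is a module over the bounded polynomials. It contains $t^{m-1}$ and, by
(\ref{H}), the entries of $He_1$ and $e_m^\tp H$. By (\ref{uk}),
$\ell(\theta_ku_k)=O(t^k)$, so $\ell$ is $O(t^{m-1})$ on $\cI$. It suffices to
show that every entry of $F$ lies in $\eps^m\cI$.

Block inversion of $z-A$ gives
\begin{align*}
F_{11}&=\chi\,\adj\big(z-C-(f/\chi)\,e_Ne_1^\tp\big),\\
F_{12}&=\adj(z-C)\,e_N\,x^\tp\adj(z-B),\\
F_{21}&=\adj(z-B)\,y\,e_1^\tp\adj(z-C),\\
F_{22}&=p\,\adj(z-B)+\big[\adj(z-B)\,yx^\tp\adj(z-B)-f\adj(z-B)\big]/\chi .
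\end{align*}
An adjugate is affine in each single entry, so the entries of $F_{11}$ are
combinations of $\chi$ and $f$ with bounded coefficients. They lie in
$\eps^m\cI$ by (\ref{f}). The entries of $F_{12}$ and $F_{21}$ are
$\eps^m\sqrt t$ times bounded combinations of the entries of $e_m^\tp H$ and
$He_1$. The first term of $F_{22}$ is $\eps^{n-1}=\eps^mt^m$ times a bounded
matrix polynomial.

The second term of $F_{22}$ equals $-\eps^m\,tK$, where
\[
K=\big[He_1a^\tp H-(a^\tp He_1)H\big]/u_m,\qquad a^\tp=e_m^\tp(I+G)^n .
\]
Write $(I+G)^n=(1+w)^nI-\Theta\cdot(w-G)$, where $\Theta$ is a polynomial in
$w$ and $G$ with coefficients depending only on $n$. Then
\[
K=(1+w)^nK_0-He_1e_m^\tp\Theta+(e_m^\tp\Theta e_1)H,\qquad
K_0=\frac{He_1e_m^\tp H-t^{m-1}H}{u_m}.
\]
The last two terms of $K$ have entries in $\cI$, the final one because
$e_m^\tp G^je_1=O(t^{m-1})$ for $j\le n$. By (\ref{H}), $(K_0)_{ij}=0$ for
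$i\ge j$. For $i<j$ we use the identity
\[
u_{m-i}u_{j-1}-t^{j-i}u_{i-1}u_{m-j}=u_mu_{j-i-1},
\]
which follows from
$u_k(2\sqrt t\cos\vartheta)=t^{k/2}\sin((k+1)\vartheta)/\sin\vartheta$.
It gives $t(K_0)_{ij}=t^{m-1-k}u_k$ with $k=j-i-1$. Hence $tK$ has entries in
$\cI$, and (\ref{claim}) follows.
\end{proof}

\section{A quantitative Tubular Neighborhood Theorem}

We now show that no tube is much thinner. The residue defining $\mu_2$ will be
moved to small circles of radius about $r$. Their length gains one factor $r$.
The following lemma gains a second one, which is needed to obtain the
coefficient $2$ of $\sqrt n$.

\begin{lemma}\label{l:sqrt}
Let $\psi$ be continuous on the circles $|w|=2r$ and $|w|=8r$. Suppose that
$|\psi(w)^2-a-bw|\le\eta^2$ on both, where $a,b\in\CC$ and $\eta>0$. Then on one
of the circles, $\psi$ is within $3\eta$ of a function holomorphic on the closed
disk that the circle bounds.
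\end{lemma}

\begin{proof}
Take the larger circle if $l(w)=a+bw$ has a zero in $|w|\le4r$, and the smaller
one otherwise. On the chosen circle, $\max|l|\le3\min|l|$. If
$\min|l|\le2\eta^2$, then $|\psi|^2\le7\eta^2$ and the zero function suffices.
Otherwise $\psi^2=l\,(1+\zeta)$ with $|\zeta|\le\eta^2/|l|<1/2$. Then
$\psi/\sqrt{1+\zeta}$ is a continuous square root of $l$ on the circle. The
winding number of $l$ is therefore even, hence zero, and this square root
extends holomorphically to the disk. It differs from $\psi$ by at most
$|\zeta|\sqrt{|l|}\le\eta$.
\end{proof}

\begin{theorem}[Tubular Radius Theorem]\label{t:thick}
Let $n\ge3$. Every $A\in\cN$ with $\|A\|_2\le1$ satisfies
\[
\tau(A)\gtrsim d(A)^{\,n-2\sqrt n+8}.
\]
\end{theorem}

\begin{proof}
After scaling, assume $\|A\|_2\le1/2$. Write $d=d(A)$ and
$\sg_i(z)=\sg_i(z-A)$. Define $V\ge1$ by
\[
d^V=\|F(0)\|_2=\sg_1(0)\cdots\sg_{n-1}(0).
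\]

{\em Step 1: a circle about the origin.}
For $|z|\le d/2$ and $i<n$ we have $\sg_i(z)\asymp\sg_i(0)$. Hence
$\|F(z)\|_2\asymp d^V$ and $\sg_n(z)\asymp|z|^nd^{-V}$ there. Choose unit vectors
$a,b$ such that $g(z)=b^\h F(z)a$ satisfies $|g(0)|=d^V$. By Cauchy's estimate,
$|g|\ge d^V/2$ on $|z|\le2cd$ for some $c=c(n)\le1/4$. Moreover
\begin{equation}\label{wedge}
\|\Lambda^kR(z)\|_2=\frac1{\sg_n(z)\cdots\sg_{n-k+1}(z)}
\lesssim d^{-(n-V+k-1)}\qquad(|z|\ge cd).
\end{equation}
This holds on $|z|=cd$ by the preceding estimates, and outside by the maximum
principle.

Fix $X$ and $Q=q(A)$ of norm at most one, and put
\[
\varphi(z)=b^\h QF(z)a/g(z).
\]
The matrix polynomial $(q(z)-Q)F(z)$ is divisible by $z^n$, so
\begin{equation}\label{res}
\Res_{z=0}\,qh_k=\Res_{z=0}\,\varphi h_k .
\end{equation}
On $|z|\le cd$ the function $\varphi$ is holomorphic and $O(1)$. Also
$|h_k|\lesssim\|\Lambda^kR\|_2$. Integration over $|z|=cd$ gives
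\begin{equation}\label{first}
\mu_k\lesssim d^{-(n-V+k-2)}.
\end{equation}
For $k\ge3$ this implies $\mu_k^{1/(k-1)}\lesssim d^{-n/2}$, and
$n/2\le n-2\sqrt n+8$. By Lemma~\ref{l:gamma} it remains to prove
\begin{equation}\label{goal}
|\Res_{z=0}\,\varphi h_2|\lesssim d^{-(n-2\sqrt n+8)}.
\end{equation}
This follows from (\ref{first}) if $V\ge2\sqrt n-8$, or if $d$ exceeds a
constant depending on $n$. So assume that $d$ is small and that
$V<2\sqrt n-8$. In particular $\sqrt n>9/2$.

\smallskip
{\em Step 2: $\varphi$ is an approximate eigenvalue of $Q$.} Set
\[
\alpha=1-\frac2{\sqrt n},\qquad E=\frac V\alpha+1,\qquad
\beta=\frac{\alpha n}{2E+2}=\frac{(\sqrt n-2)^2}{2V+4\alpha},\qquad r=d^\beta .
\]
We have $\beta>(\sqrt n-2)^2/(4\sqrt n-12)>1$, so $r=o(d)$ uniformly in $A$.
If $g$ has $e$ zeros in $|z|\le4d^\alpha$, Jensen's formula on the unit disk
gives $d^V\lesssim d^{\alpha e}$. Hence $e\le E$ for small $d$.

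Call $z$ {\em admissible} if $0<|z|\le2d^\alpha$ and $z$ is at distance at least
$r$ from all zeros $z_i$ of $g$. At such a point
\[
|g(z)|=d^V\prod_i|1-z/z_i|\gtrsim d^V(r/d^\alpha)^E\ge r^E,
\]
and so $|z|^n/|g(z)|^2\lesssim d^{\alpha n}r^{-2E}=r^2$. Since
$|g|\le\|F\|_2\lesssim\sg_{n-1}$ and $\sg_n=|z|^n/\|F\|_2$, we obtain
\begin{equation}\label{ratio}
\frac{\sg_n}{\sg_{n-1}}\le\frac{|z|^n}{\sg_{n-1}|g|}\lesssim r^2 .
\end{equation}
Let $v$ be a unit right singular vector of $z-A$ for $\sg_n$, and put
$\kappa=v^\h Qv$. As $Q$ commutes with $A$, we have $\|(z-A)Qv\|\le\sg_n$, and
therefore $\|Qv-\kappa v\|\le\sg_n/\sg_{n-1}$. Splitting off the leading term of
the singular value decomposition of $R$ now gives
$\|(Q-\kappa)R\|_2\le3/\sg_{n-1}$. Thus
$|\varphi-\kappa|\le3|z|^n/(\sg_{n-1}|g|)$. At all admissible points,
(\ref{ratio}) yields
\begin{equation}\label{eig}
|\varphi|\lesssim1,\qquad\|Qv-\varphi v\|\lesssim r^2 .
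\end{equation}

\smallskip
{\em Step 3: moving the contour.}
Since $\deg g<n$, there is a circle $\Gamma$ about the origin, with radius in
$[d^\alpha,2d^\alpha]$, at distance $\gtrsim d^\alpha$ from all zeros of $g$.
Its points are admissible, and $|h_2|\lesssim|z|^{-n}$ on it. Hence
\begin{equation}\label{outer}
\Big|\oint_\Gamma\varphi h_2\,dz\Big|\lesssim d^{-\alpha n}=d^{-(n-2\sqrt n)}.
\end{equation}
Start with the zeros inside $\Gamma$ as centers and with $r_1=r$. Whenever two
centers are within $20r_1$ of each other, discard one and multiply $r_1$ by
$21$. At the end $r_1\asymp r$, every zero inside $\Gamma$ is within $r_1$ of a
center, and the centers are more than $20r_1$ apart. The disks of radius $8r_1$
about the centers are disjoint, lie inside $\Gamma$, and avoid $|z|\le cd$.
The circles of radii $2r_1$ and $8r_1$ about each center consist of admissible
points, and $\varphi h_2$ has the same integral over both. We claim that it
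satisfies
\begin{equation}\label{inner}
\Big|\oint\varphi h_2\,dz\Big|\lesssim r^2d^{-(n-V+2)}.
\end{equation}
The right side is $d^{-(n-V+2-2\beta)}$. By the inequality of arithmetic and
geometric means,
\[
n-V+2-2\beta=n+2+2\alpha-\Big(V+2\alpha+\frac{(\sqrt n-2)^2}{V+2\alpha}\Big)
\le n-2\sqrt n+8 .
\]
So (\ref{outer}), (\ref{inner}) and the residue theorem imply (\ref{goal}).

\smallskip
{\em Step 4: proof of {\em(\ref{inner})}.}
Let $z_0$ be a center, and put $w=z-z_0$ and $s=\sg_{n-2}(z_0)\lesssim1$. On
$|w|\le8r_1$ the function $h_2$ is holomorphic, and (\ref{wedge}) gives
\begin{equation}\label{h2}
|h_2|\lesssim\sg_{n-2}(z)\,\|\Lambda^3R(z)\|_2\lesssim(s+r)\,d^{-(n-V+2)}.
\end{equation}
If $s\le32r_1$, this and (\ref{eig}) prove (\ref{inner}).

If $s>32r_1$, we reduce to order two by the standard Schur complement method
(see \cite{SZ}). Let the columns of $U_1$ and $W_1$ be the first $n-2$ left and
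right singular vectors of $z_0-A$, and let those of $W_2$ be the last two right
singular vectors. Put $T_i(w)=U_1^\h(z-A)W_i$. For $|w|\le s/2$ we have
$\|T_1^{-1}\|_2\le2/s$ and $\|T_2\|_2\le s/2$. On this disk
\[
P=W_2-W_1T_1^{-1}T_2\qquad\mbox{and}\qquad Y=W_2^\h QP\in\CC^{2\times2}
\]
are holomorphic, with spectral norms at most $2$.

At a point of either circle, take $v$ as in Step 2 and put $\xi=W_2^\h v$. Then
\[
v-P\xi=W_1T_1^{-1}U_1^\h(z-A)v
\]
has norm at most $2\sg_n/s$. This is $O(r^2)$ by (\ref{ratio}), because
$\sg_{n-1}(z)\le2s$. Hence $\|\xi\|\gtrsim1$, and (\ref{eig}) gives
$\|Y\xi-\varphi\xi\|\lesssim r^2$. Consequently $\det(Y-\varphi I)=O(r^2)$,
which says that
\[
\big(\varphi-\tfrac12\tr Y\big)^2=\Delta(w)+O(r^2),\qquad
\Delta=\tfrac14(\tr Y)^2-\det Y .
\]
The function $\Delta$ is holomorphic and $O(1)$ on $|w|\le s/2$. On
$|w|\le8r_1$ it therefore differs from its linear Taylor polynomial by
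$O(r^2/s^2)$. By Lemma~\ref{l:sqrt}, on one of the two circles $\varphi$ is
within $O(r/s)$ of a function holomorphic inside. That function contributes
nothing to the integral. By (\ref{h2}), the rest contributes
$O\big(r\cdot(r/s)\cdot s\,d^{-(n-V+2)}\big)$, which proves (\ref{inner}).
\end{proof}

Since we only know that $d(A)\le D(A)$, a bound in terms of the distance to the
boundary needs a separate argument.

\begin{theorem}\label{t:bdry}
Let $n\ge3$. Every $A\in\cN$ with $\|A\|_2\le1$ satisfies
$\tau(A)\gtrsim D(A)^{\,n-1}$.
\end{theorem}

\begin{proof}
Write $D=D(A)$, and take $A$ strictly upper triangular by a unitary similarity.
Erasing a superdiagonal entry gives a boundary point, so
$D\le|a_{i,i+1}|\le1$. Choose $\Omega=\diag(\omega_i)$ with
$\omega_i/\omega_{i+1}=a_{i,i+1}/D$. Then $|\omega_1|\ge\cdots\ge|\omega_n|$,
and $\tilde A=D^{-1}\Omega^{-1}A\Omega$ has ones on its superdiagonal.

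We show by induction on $j-i$ that $\tilde a_{ij}=O(1)$. For $j-i\ge2$, write
the diagonal block of $\tilde A$ on the indices $i,\ldots,j$ as
\[
\begin{bmatrix}0&x^\tp&\kappa\\0&T&y\\0&0&0\end{bmatrix},
\]
where $x$, $y$ and $T$ are $O(1)$ by induction. Suppose that $|\kappa|$ is large.
The characteristic polynomial is affine in the last row of a matrix. At $T$ its
linear part has an inverse of norm $O(1)$, since $T$ is bounded and strictly
upper triangular with unit superdiagonal. Hence
$T'=T-yx^\tp/\kappa+Z$ is nilpotent for some $Z=O(1/|\kappa|)$ supported in the
last row. Put
\[
b=\begin{bmatrix}1\\y/\kappa\\-x^\tp y/\kappa^2\end{bmatrix},\quad
c=\begin{bmatrix}0\\x/\kappa\\1\end{bmatrix},\quad
U=\begin{bmatrix}0\\I\\-x^\tp/\kappa\end{bmatrix},\quad
W=\begin{bmatrix}-y/\kappa&I&0\end{bmatrix}.
\]
Then $WU=I$, while $c^\tp b$, $c^\tp U$ and $Wb$ vanish. So the matrix
$\kappa bc^\tp+UT'W$, of order $j-i+1$, has zero $(j-i)$-th power. It differs
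from the displayed block by a lower triangular matrix of norm $O(1/|\kappa|)$.
Substitute it for that block and undo the scaling. The result has zero
$(n-1)$-th power, so it is a boundary point. By the ordering of the
$|\omega_i|$, it is within $O(D/|\kappa|)$ of $A$. Thus $\kappa=O(1)$.

It follows that
$\|A^k\|\lesssim D^k|\omega_1/\omega_n|=D^{k-n+1}\|A^{n-1}\|$. Hence
$\|F(z)-F(0)\|\le\|F(0)\|/2$ on a disk about the origin of radius $\asymp D$.
On this disk the function $\varphi$ in (\ref{res}) is holomorphic and $O(1)$,
and $|h_k|\lesssim|z|^{-n}$. So $\mu_k\lesssim D^{-(n-1)}$ for all $k$, and
Lemma~\ref{l:gamma} applies.
\end{proof}

Rescaling the matrices of \S\ref{s:family} to norm one and combining the
theorems gives the following summary.

\begin{corollary}\label{c:exp}
Let $n\ge4$. For each inequality below, let $\theta_n$ be the infimum of the
exponents $\theta$ for which it holds, with some $c>0$, for all $A\in\cN$ with
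$\|A\|_2=1$. Then
\[
\begin{array}{lll}
\rho(A)\ge c\,d(A)^\theta:&\quad&\theta_n=n/2,\\[1mm]
\tau(A)\ge c\,d(A)^\theta:&&n-2\sqrt n<\theta_n\le n-2\sqrt n+8,\\[1mm]
\tau(A)\ge c\,D(A)^\theta:&&n-2\sqrt n<\theta_n\le n-1.
\end{array}
\]
\end{corollary}

\section{The two stages: Concluding remarks and examples}

Stage I of \cite{Zeng} selects the bundle of highest codimension within a given
tolerance of the data. Stage II then produces a matrix in that bundle, for
instance from a computed eigenvalue and Jordan basis. If this matrix depends
continuously on the data and is exact for data in $\Pi$, then Stage II is a
retraction. So Theorem~\ref{t:retract}(i) applies to it, whichever auxiliary
equations are chosen. The first example shows that the two stages can need very
different accuracies.

\begin{example}
Let $A=A_{1,1/2}$ with $n$ large. By Theorem~\ref{t:retract},
\[
\|A\|_2\le2,\qquad D(A)\ge\tfrac12-2^{-n/2},\qquad
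\tau(A)\le\rho(A)<3\cdot2^{-n/2}.
\]
Yet {\em $\Pi$ is the only bundle of codimension at least $n-1$ within distance
$1/n$ of $A$}. Thus Stage I with tolerance $1/(2n)$ selects $\Pi$ for all data
within that distance of $A$.

To see this, recall that the codimension of a bundle is the dimension of the
commutant minus the number of distinct eigenvalues (see \cite[\S2.4]{ZengLi}).
Among nonderogatory bundles, only $\Pi$ reaches codimension $n-1$. So let $M$ be
derogatory with $\|M-A\|\le1/n$, and let $g$ be the greatest common divisor of
the minors of order $n-1$ of $z-M$.

Delete row $n-1$ of $z-A$. Apart from one entry of size $2^{-n/2}$, what remains
is the direct sum of $z-\frac12$ and an $(n-2)\times(n-1)$ bidiagonal matrix
with entries $z$ and $-1$. The squared singular values of the latter are at
least $1+|z|^2-2|z|\cos\frac\pi{n-1}\ge\sin^2\frac\pi{n-1}$. Hence all zeros of
$g$ lie in the disk $|z-\frac12|<\frac14$. Delete the first column as well. The
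resulting square matrix has determinant $\pm(z-\frac12)$, and its inverse has
spectral norm at most $4$ on the boundary of the disk. By the argument
principle, the same minor of $z-M$ has exactly one zero in the disk.

So $\deg g=1$, the commutant of $M$ has dimension $n+2$, and $M$ has an
eigenvalue of modulus at least $1/4$. Codimension at least $n-1$ would leave at
most three distinct eigenvalues. By Dirichlet's approximation theorem, for some
$1\le j\le6^3$ the $j$-th powers of the nonzero ones all have arguments in
$[-\pi/3,\pi/3]$. Then $|\tr M^j|\ge4^{-j}/2$. On the other hand,
\[
|\tr M^j|=|\tr(M^j-A^j)|\le j\,3^{j-1}/\sqrt n,
\]
a contradiction for large $n$.
\end{example}

\begin{example}
Let $n=101$ and $m=10$, and let $\eps\to0$. The matrix $A_{10,\eps}$ is at
distance $\asymp\eps$ from the boundary of $\Pi$. By
Theorem~\ref{t:retract}(ii), a holomorphic retraction exists on a ball of radius
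$\asymp\eps^{50.5}$ about it. By Theorem~\ref{t:thin}, the nearest point
projection already fails within distance $O(\eps^{82})$.
\end{example}

We claim no bound on the Lipschitz constant of the retraction in
Theorem~\ref{t:retract}(ii), so that result is not yet a numerical method. We
also leave open the exact exponent in the second line of
Corollary~\ref{c:exp}, whether the term $-2\sqrt n$ is sharp in the third line,
and the exponents for other Jordan structures.

\begin{thebibliography}{99}
\bibitem{BSS} V.~A. Bovdi, M.~A. Salim and V.~V. Sergeichuk, Neighborhood radius
estimation for Arnold's miniversal deformations of complex and $p$-adic
matrices, arXiv:1611.03557.
\bibitem{BV} P. Breiding and N. Vannieuwenhoven, The condition number of
Riemannian approximation problems, arXiv:1909.12186.
\bibitem{Brieskorn} E. Brieskorn, Singular elements of semi-simple algebraic
groups, {\em Actes du Congr\`es International des Math\'ematiciens (Nice,
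1970)}, vol.~2, 279--284.
\bibitem{BCL} P. B\"urgisser, F. Cucker and P. Lairez, Computing the homology of
basic semialgebraic sets in weak exponential time, {\em J. ACM} 66 (2019),
Article 5.
\bibitem{CM} D.~H. Collingwood and W.~M. McGovern, {\em Nilpotent Orbits in
Semisimple Lie Algebras}, Van Nostrand Reinhold, 1993.
\bibitem{EM} A. Edelman and Y. Ma, Staircase failures explained by orthogonal
versal forms, {\em SIAM J. Matrix Anal. Appl.} 21 (2000), 1004--1025.
\bibitem{Federer} H. Federer, Curvature measures, {\em Trans. Amer. Math. Soc.}
93 (1959), 418--491.
\bibitem{GR} H. Grauert and R. Remmert, {\em Theory of Stein Spaces}, Springer,
1979.
\bibitem{Kahan} W. Kahan, Conserving confluence curbs ill-condition, Technical
Report 6, Computer Science, University of California, Berkeley, 1972.
\bibitem{LT} C. La Valle and J. Tonelli-Cueto, Some lower bounds on the reach of
an algebraic variety, arXiv:2402.15649.
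\bibitem{Leiterer} J. Leiterer, On the similarity of holomorphic matrices,
{\em J. Geom. Anal.} 30 (2020).
\bibitem{SZ} J. Sj\"ostrand and M. Zworski, Elementary linear algebra for
advanced spectral problems, {\em Ann. Inst. Fourier} 57 (2007), 2095--2141.
\bibitem{Slodowy} P. Slodowy, {\em Simple Singularities and Simple Algebraic
Groups}, Lecture Notes in Mathematics 815, Springer, 1980.
\bibitem{Zeng} Z. Zeng, Geometric modeling and regularization of algebraic
problems, arXiv preprint, February 2021.
\bibitem{ZengLi} Z. Zeng and T.-Y. Li, A numerical method for computing the
Jordan Canonical Form, arXiv:2103.02086.
\end{thebibliography}

\end{document}
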